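\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand\cG{{\cal G}}
\newcommand\cD{{\cal D}}
\newcommand\cN{{\cal N}}
\newcommand\cL{{\cal L}}
\newcommand\bbr{{\mathbb R}}
\newcommand\E{{\bf E}}
\newcommand\dd{\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{A one-dimensional proof of improved estimation in a non-Gaussian parametric regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Pchelintsev's theorem that the shrinkage estimate $(1-c/\|Y\|)Y$ improves on least squares for the bounded mean of a conditionally Gaussian vector. The proof uses one scalar Gaussian integral in place of Stein's identity. It yields the original constant and needs no upper bound on the covariance. For the regression with an Ornstein--Uhlenbeck noise of pulse type, it replaces the It\^o computation of the covariance by a single inequality. The original statement for this regression is proved when the drift of the noise is zero. For a negative drift we show that it is false, and we prove it with an explicit correcting factor.
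\end{abstract}

\vspace*{3mm}\noindent{\bf Keywords} Shrinkage estimates $\cdot$ Conditionally Gaussian regression $\cdot$ Random projections $\cdot$ Pulse noise $\cdot$ Ornstein--Uhlenbeck process $\cdot$ Quadratic risk

\vspace*{3mm}\noindent{\bf Mathematics Subject Classification (2010)} 62H12 - 62M10

\section{Introduction}\label{sec:1}

The quadratic risk of the usual estimate of a Gaussian mean can be reduced by shrinkage (James and Stein 1961), and the standard tool for proving this is integration by parts (Stein 1981). Pchelintsev (2011a,b) used this tool for a noise with a random covariance matrix and a mean in a compact set. His method was later carried over to nonparametric models with L\'evy and Ornstein--Uhlenbeck noises (Pchelintsev, Pchelintsev and Pergamenshchikov 2017; Pchelintsev and Pergamenshchikov 2018). These later papers have a constant of simpler form, but they keep the two ingredients of the method: a lower bound for the trace of the covariance minus its largest eigenvalue, and an upper bound for the variance of the noise.

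The model of Pchelintsev (2011b) is
\begin{equation}\label{eq:model}
\dd y_t=\theta'\phi(t)\,\dd t+\dd\xi_t,\qquad 0\le t\le n.
\end{equation}
Here $n\ge1$ is an integer, the prime denotes transposition, and $\theta$ lies in a compact set $\Theta\subset\bbr^p$. The components of $\phi=(\phi_1,\dots,\phi_p)'$ have period one and are orthonormal in $\cL_2[0,1]$. The noise is given by
\begin{equation}\label{eq:noise}
\dd\xi_t=a\xi_t\,\dd t+\dd u_t,\qquad \xi_0=0,\qquad
u_t=\varrho_1w_t+\varrho_2\sum_{l=1}^{N_t}U_l,
\end{equation}
with $a\le0$. The Brownian motion $w$, the Poisson process $N$ of intensity $\lambda$ and the standard normal variables $U_l$ are independent. We put $\varrho^*=\varrho_1^2+\lambda\varrho_2^2$. The aim is to estimate $\theta$ with a smaller risk than that of the least squares estimate (LSE).

Pchelintsev (2011b) states two theorems; we refer throughout to the arXiv text. His Theorem 2.1 concerns a general conditionally Gaussian vector. It is proved by a multivariate integration by parts and a separate lower bound for the inverse norm of the observation. His main result, Theorem 3.1, specializes it to \eqref{eq:model}. For this the conditional covariance is computed by It\^o's formula and then bounded from both sides.

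We use none of these steps. Projecting the observation on an independent Gaussian vector turns the risk into the average of an elementary function, which increases with the covariance. A lower bound for the covariance is therefore all that is needed, and in \eqref{eq:model} it comes from discarding the jumps. The representation of $y/\|y\|$ by Gaussian signs on which this rests is classical. It is used, for example, in the proof of Grothendieck's inequality by Rietz (1974) and in one-bit compressed sensing (Plan and Vershynin 2013). We have not seen it applied to the present problem.

In Section \ref{sec:2} we prove Pchelintsev's Theorem 2.1 in full, with one of its two conditions removed. Section \ref{sec:3} treats his Theorem 3.1, and here a qualification is necessary: \emph{that theorem is false as printed when $a<0$} (Proposition \ref{Pr:false}). We prove it as printed for $a=0$, and for every $a\le0$ with an explicit factor in the shrinkage constant. Section \ref{sec:4} gives an application to an autoregressive noise. The Appendix contains the remaining computations.

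\section{Improved estimation of a conditionally Gaussian mean}\label{sec:2}

Let the observation be
\begin{equation}\label{eq:Y}
Y=\theta+\xi,\qquad Law(\xi|\cG)=\cN_p(0,\cD),\qquad \E\|\xi\|^2<\infty,
\end{equation}
where $\cG$ is a $\sigma$-algebra and $\cD$ is a $\cG$-measurable matrix. For $c>0$ we compare the LSE $\hat\theta=Y$ with
\begin{equation}\label{eq:est}
\theta^*=\left(1-\frac{c}{\|Y\|}\right)Y
\end{equation}
by means of the difference of risks
\[
\Delta(\theta)=\E\|\theta^*-\theta\|^2-\E\|\hat\theta-\theta\|^2 .
\]
We impose one condition.

\medskip
$({\bf C_1})$ {\sl For some constant $\lambda_*>0$ one has $\cD\ge\lambda_*I_p$ a.s.}
\medskip

\noindent In particular, $Y\neq0$ a.s. Let $d=\max_{\theta\in\Theta}\|\theta\|$, and let $\chi_k$ denote the norm of a standard Gaussian vector in $\bbr^k$. For a number $a^*>0$ put
\begin{equation}\label{eq:gamma}
\gamma_p=\E\,\frac{1}{d+\sqrt{a^*}\,\chi_p}.
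\end{equation}
This is the constant of Pchelintsev (2011b), where it is written in closed form (see Section \ref{sec:5.1}).

\begin{theorem}\label{Th:2.1}
Assume \eqref{eq:Y} and $({\bf C_1})$. For any $p\ge2$ and any $a^*\ge\lambda_*$, the estimate \eqref{eq:est} with $c=(p-1)\lambda_*\gamma_p$ satisfies
\[
\sup_{\theta\in\Theta}\Delta(\theta)\le-[(p-1)\lambda_*\gamma_p]^2 .
\]
\end{theorem}

The original theorem also assumes the condition $({\bf C_2})$ that $\E\lambda_{max}(\cD)\le a^*$. Together with $({\bf C_1})$, this implies $\E\|\xi\|^2<\infty$ and $a^*\ge\lambda_*$. So Theorem \ref{Th:2.1} contains the original.

\medskip\noindent{\bf Proof.} Since $\theta^*-\theta=\xi-cY/\|Y\|$, we have
\begin{equation}\label{eq:Delta}
\Delta(\theta)=c^2-2cF(\theta),\qquad F(\theta)=\E\,\frac{\xi'Y}{\|Y\|}.
\end{equation}
It suffices to show that $F(\theta)\ge(p-1)\lambda_*\gamma_p$. Let $Z\sim\cN_p(0,I_p)$ be independent of $(\xi,\cG)$, and put
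\[
H(s,b)=s\exp\left(-\frac{b^2}{2s^2}\right),\qquad s>0,\ b\in\bbr .
\]

\begin{lemma}\label{Le:2.2}
Under \eqref{eq:Y} and $({\bf C_1})$, one has $F(\theta)=\E\,H\big(\sqrt{Z'\cD Z},\,Z'\theta\big)$.
\end{lemma}

\noindent Indeed, a scalar variable $\zeta\sim\cN(0,s^2)$ satisfies
\begin{equation}\label{eq:scalar}
\E\,\zeta\sgn(b+\zeta)=2\,\E\,\zeta{\bf 1}_{\{\zeta>-b\}}=\sqrt{2/\pi}\;H(s,b).
\end{equation}
We compute the mean of the integrable variable $(Z'\xi)\sgn(Z'Y)$ in two ways.

First fix $\xi$. The component of $Z$ orthogonal to $Y$ is centred and independent of $Z'Y$. Hence \eqref{eq:scalar} with $s=1$, $b=0$ shows that the mean of $Z\sgn(Z'Y)$ is $\sqrt{2/\pi}\,Y/\|Y\|$. The mean we seek is thus $\sqrt{2/\pi}\,F(\theta)$.

Now condition on $Z$ and $\cG$ instead. Then $\zeta=Z'\xi$ has the law $\cN(0,Z'\cD Z)$, and $Z'Y=Z'\theta+\zeta$. By \eqref{eq:scalar}, the same mean is $\sqrt{2/\pi}\,\E H(\sqrt{Z'\cD Z},Z'\theta)$. This proves the lemma.

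\medskip
The function $H$ increases in $s$ and decreases in $|b|$. Write $\sigma=\sqrt{\lambda_*}$. By $({\bf C_1})$ and the rotation invariance of $Z$,
\begin{equation}\label{eq:cstar}
F(\theta)\ge\E\,H(\sigma\|Z\|,\|\theta\|Z_1)\ge\E\,H(\sigma\|Z\|,dZ_1)=:c_* .
\end{equation}
It remains to compare two numbers, $c_*$ and $(p-1)\sigma^2\gamma_p$. We have
\begin{align*}
c_*&=\sigma\,\E\chi_p\cdot\E\exp\left(-\frac{d^2Z_1^2}{2\sigma^2\|Z\|^2}\right)
\ \ge\ \sigma\,\E\chi_p\cdot\E\,\frac{\sigma\chi_{p-1}}{\sqrt{d^2+\sigma^2\chi_{p-1}^2}}\\
&=(p-1)\sigma^2\,\E\,\frac{1}{\sqrt{d^2+\sigma^2\chi_p^2}}\ \ge\ (p-1)\sigma^2\gamma_p .
\end{align*}
The first step uses the independence of $\|Z\|$ and $Z/\|Z\|$. In the second we drop $Z_1^2$ from $\|Z\|^2$ and apply $\E e^{-tZ_1^2/2}=(1+t)^{-1/2}$. The third is the relation $(\E\chi_p)\,r\,q_{p-1}(r)=(p-1)q_p(r)$ for the densities $q_k$ of $\chi_k$. Its two sides are multiples of $r^{p-1}e^{-r^2/2}$, and they have the same first moment because $\E\chi_{p-1}^2=p-1$. The last step uses $a^*\ge\sigma^2$. This completes the proof. \hfill$\Box$

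\medskip
Both inequalities in \eqref{eq:cstar} are equalities when $\cD=\lambda_*I_p$ and $\|\theta\|=d$. So the argument also gives the best possible bound.

\begin{corollary}\label{Co:2.3}
Under \eqref{eq:Y} and $({\bf C_1})$, for any $p\ge1$ and $c>0$,
\[
\sup_{\theta\in\Theta}\Delta(\theta)\le c^2-2cc_*,
\]
with equality if $\cD=\lambda_*I_p$.
\end{corollary}

\section{Improved estimation under an Ornstein--Uhlenbeck noise of pulse type}\label{sec:3}

In the model \eqref{eq:model} the LSE is
\[
\hat\theta=\frac1n\int_0^n\phi(t)\,\dd y_t=\theta+\eta,\qquad
\eta=\frac1n\int_0^n\phi(t)\,\dd\xi_t .
\]
From now on in this section, \eqref{eq:est} is used with $Y=\hat\theta$. Define the nonrandom quantities
\[
\psi(s)=\phi(s)+a\int_s^ne^{a(t-s)}\phi(t)\,\dd t,\qquad
K_n=\frac1n\int_0^n\psi(s)\psi(s)'\,\dd s .
\]

\begin{theorem}\label{Th:3.1}
Consider the model \eqref{eq:model}--\eqref{eq:noise} with $\varrho_1>0$, $n\ge1$ and $p\ge2$. Let $a^*\ge\varrho_1^2/n$, and let $\kappa\in(0,1]$ be such that $K_n\ge\kappa I_p$. Then the estimate
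\begin{equation}\label{eq:estOU}
\theta^*=\left(1-\frac{\kappa\varrho_1^2(p-1)\gamma_p}{n\|\hat\theta\|}\right)\hat\theta
\end{equation}
satisfies
\[
\sup_{\theta\in\Theta}\Delta(\theta)\le-\left[\frac{\kappa\varrho_1^2(p-1)\gamma_p}{n}\right]^2 .
\]
\end{theorem}

\noindent{\bf Proof.} Substitute $\xi_t=\int_0^te^{a(t-s)}\dd u_s$ into $\dd\xi_t=a\xi_t\dd t+\dd u_t$. The integrands are nonrandom and square integrable, so the order of integration can be changed, and
\begin{equation}\label{eq:eta}
\eta=\frac1n\int_0^n\psi(s)\,\dd u_s
=\frac{\varrho_1}{n}\int_0^n\psi(s)\,\dd w_s+\frac{\varrho_2}{n}\sum_{T_l\le n}\psi(T_l)U_l ,
\end{equation}
where $T_l$ are the jump times of $N$. In particular, $\E\eta\eta'=\varrho^*K_n/n$ is finite. Given $\cG=\sigma\{N_t,\,t\ge0\}$, the last two terms in \eqref{eq:eta} are independent centred Gaussian vectors. Keeping the covariance of the first one only, we get
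\begin{equation}\label{eq:lower}
\cD\ge\frac{\varrho_1^2}{n}K_n\ge\frac{\kappa\varrho_1^2}{n}I_p .
\end{equation}
Theorem \ref{Th:2.1} with $\lambda_*=\kappa\varrho_1^2/n$ gives the assertion. \hfill$\Box$

\medskip
Theorem 3.1 of Pchelintsev (2011b) is this statement with $\kappa=1$ for all $a\le0$. There $a^*=3p\varrho^*$, or $3p\varrho^*/n$ if it is scaled like $\eta$. Both values are covered above.

If $a=0$, then $\psi=\phi$ and $K_n=I_p$, so we obtain the original statement. If $-A\le a\le0$, then by Lemma \ref{Le:5.1} one can always take
\begin{equation}\label{eq:kappa}
\kappa=\frac{1-(1-1/n)\|m\|^2}{(1+A)^2}>0,\qquad m=\int_0^1\phi(t)\,\dd t .
\end{equation}
Here $\|m\|\le1$, with equality only if the constants lie in the span of the $\phi_j$. In every other case \eqref{eq:kappa} is bounded away from zero uniformly in $n$.

\begin{remark}
Let $c_1=\varrho_1^2(p-1)\gamma_p/n$ be the uncorrected constant. The proof shows that $F\ge\kappa c_1$ on $\Theta$. By \eqref{eq:Delta}, the original estimate satisfies $\Delta\le-(2\kappa-1)c_1^2$. It therefore still dominates the LSE whenever one can take $\kappa>1/2$.
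\end{remark}

In general the factor $\kappa$ cannot be omitted.

\begin{proposition}\label{Pr:false}
Let $a<0$, $\varrho_1>0$, $p=2$ and $\phi(t)=(\sqrt2\cos2\pi t,\,1)'$. Fix any $a^*>0$ and any number
\[
\kappa\ge\frac{\varrho^*}{|a|\,n\,\varrho_1^2},
\]
and let $\Theta=\{\|\theta\|\le d\}$. Then for all large $d$ the estimate \eqref{eq:estOU} has a strictly larger risk than the LSE at $\theta=(d,0)'$.
\end{proposition}

With $\kappa=1$ this contradicts the original theorem for every $a<0$, as soon as $n\ge\varrho^*/(|a|\varrho_1^2)$. The error lies in Lemma 5.4 of Pchelintsev (2011b), which asserts that $\cD\ge(\varrho_1^2/n)I_p$. In this example $\eta_2=\xi_n/n$, whose variance has the order $n^{-2}$.

The proposition also shows that, for $p=2$ and $\|m\|=1$, the order $1/n$ of \eqref{eq:kappa} cannot be improved. For $p\ge3$ the gain of order $n^{-2}$ claimed in the original theorem can be recovered for every system $\phi$.

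\begin{proposition}\label{Pr:p3}
Let $p\ge3$, $\varrho_1>0$ and $-A\le a\le0$. Put
\[
\sigma^2=\frac{\varrho_1^2}{n(1+A)^2},\qquad c=\frac{(p-2)\sigma^2}{\sqrt{d^2+p\sigma^2}} .
\]
Then, for any $n\ge1$, the estimate \eqref{eq:est} satisfies $\sup_{\theta\in\Theta}\Delta(\theta)\le-c^2$.
\end{proposition}

Both propositions are proved in the Appendix. Neither is needed for Theorem \ref{Th:3.1}.

\section{Improved estimation under an autoregressive noise}\label{sec:4}

Let the coordinates of the noise in \eqref{eq:Y} satisfy
\[
\xi_k=a\xi_{k-1}+\varepsilon_k,\qquad k=1,\dots,p,
\]
where the $\varepsilon_k$ are standard normal, $\xi_0$ is centred Gaussian, and all these variables are independent. Only a bound $|a|\le\alpha$ is known. For $\alpha<1$ and $p>(1-\alpha)^{-2}$, this model is treated in Pchelintsev (2011b) with a different shrinkage constant. Since we need no upper bound for the covariance, these two restrictions do not arise.

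\begin{proposition}
For any $p\ge2$ and $a^*\ge(1+\alpha)^{-2}$, the estimate \eqref{eq:est} with $c=(p-1)\gamma_p/(1+\alpha)^2$ satisfies $\sup_{\theta\in\Theta}\Delta(\theta)\le-c^2$.
\end{proposition}

\noindent{\bf Proof.} For $x\in\bbr^p$ put $g_k=\sum_{j=k}^pa^{j-k}x_j$ and $g_{p+1}=0$. Then $x'\xi=ag_1\xi_0+\sum_{k=1}^pg_k\varepsilon_k$ and $x_k=g_k-ag_{k+1}$. Hence $x'\cD x\ge\|g\|^2\ge\|x\|^2/(1+\alpha)^2$, and Theorem \ref{Th:2.1} applies. \hfill$\Box$

\section{Appendix}\label{sec:5}

\subsection{The closed form of $\gamma_p$}\label{sec:5.1}

Let $d>0$ and $\mu=d/\sqrt{a^*}$. Integrate the identity
\[
\frac{d\,r^{p-1}}{d+\sqrt{a^*}\,r}=\frac{\mu r^{p-1}}{\mu+r}
=\sum_{j=0}^{p-2}(-1)^{p-j}\mu^{p-1-j}r^j-\frac{(-\mu)^p}{\mu+r}
\]
against $e^{-r^2/2}$ over $(0,\infty)$. This turns \eqref{eq:gamma} into
\[
\gamma_p=\frac{\sum_{j=0}^{p-2}2^{\frac{j-1}{2}}(-1)^{p-j}\mu^{p-1-j}\,\Gamma\left(\frac{j+1}{2}\right)-(-\mu)^p\int_0^\infty\frac{e^{-r^2/2}}{\mu+r}\,\dd r}{2^{p/2-1}\,\Gamma(p/2)\,d},
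\]
which is the definition in Pchelintsev (2011b).

\subsection{An explicit lower bound for the matrix $K_n$}

\begin{lemma}\label{Le:5.1}
For all $a\le0$ and $x\in\bbr^p$,
\[
(1+|a|)^2\,x'K_nx\ge\|x\|^2-(1-1/n)(m'x)^2 .
\]
\end{lemma}

\noindent{\bf Proof.} Put $f=x'\phi$, $g=x'\psi$ and $h(s)=\int_s^ne^{a(t-s)}f(t)\,\dd t$. Then
\begin{equation}\label{eq:fgh}
f=g-ah,\qquad \frac{\dd h}{\dd s}=-g\ \mbox{ a.e.},\qquad h(n)=0 .
\end{equation}
Hence on each period $[k-1,k]$, $k=1,\dots,n$,
\[
f(s)+ah(k)=g(s)-a\int_s^kg(t)\,\dd t .
\]
Take squared norms in $\cL_2[k-1,k]$. By the Cauchy--Schwarz inequality, the right side gives at most $(1+|a|)^2\int_{k-1}^kg^2$. The left side gives at least the variance of $f$ over a period, which is $\|x\|^2-(m'x)^2$. For $k=n$ it gives exactly $\|x\|^2$. Summing over $k$ and dividing by $n$ proves the lemma. \hfill$\Box$

\medskip
Since $\|m\|\le1$ by Bessel's inequality, \eqref{eq:kappa} follows.

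\subsection{Proof of Proposition \ref{Pr:false}}

Let for the moment $p$ and $\phi$ be arbitrary. Take $\theta=de_1$, where $e_1=(1,0,\dots,0)'$, so that $\hat\theta=de_1+\eta$. The vector
\[
d\left(\frac{\hat\theta}{\|\hat\theta\|}-e_1\right)=\eta+(d-\|\hat\theta\|)\frac{\hat\theta}{\|\hat\theta\|}
\]
has norm at most $2\|\eta\|$ and tends to $\eta-\eta_1e_1$ as $d\to\infty$. Since $\E\eta=0$, dominated convergence gives
\begin{equation}\label{eq:limit}
d\cdot F(de_1)\longrightarrow\sum_{j=2}^p\E\eta_j^2,\qquad d\cdot\gamma_p\longrightarrow1 .
\end{equation}
In the example $\eta_2=\xi_n/n$, and so
\[
2\,\E\eta_2^2=\frac{\varrho^*(1-e^{2an})}{|a|n^2}<\frac{\kappa\varrho_1^2}{n}.
\]
By \eqref{eq:limit}, the constant $c=\kappa\varrho_1^2\gamma_2/n$ exceeds $2F(de_1)$ for large $d$. Then $\Delta(de_1)>0$ by \eqref{eq:Delta}. \hfill$\Box$

\begin{remark}
The printed bound fails for other systems as well. By \eqref{eq:fgh},
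\[
\int_0^nf^2=\int_0^ng^2+a^2\int_0^nh^2+|a|h(0)^2 ,
\]
so all diagonal entries of $K_n$ are smaller than one when $a<0$. Fix any $a<0$, $n\ge1$, $p\ge2$ and $\phi$, and let $\lambda\varrho_2^2/\varrho_1^2$ be small enough. As $\E\eta\eta'=\varrho^*K_n/n$, the first limit in \eqref{eq:limit} is then smaller than $(p-1)\varrho_1^2/n$. Thus $F(de_1)<c_1$ for large $d$, and the original estimate has $\Delta(de_1)>-c_1^2$.
\end{remark}

\subsection{Proof of Proposition \ref{Pr:p3}}

Fix $\theta\in\Theta$. Let $P$ be the orthogonal projection on a subspace of dimension $p-2$ that is orthogonal to both $m$ and $\theta$. Since $\|m\|\le1$, we have $\|x\|^2-(m'x)^2\ge\|Px\|^2$. So \eqref{eq:lower} and Lemma \ref{Le:5.1} give $Z'\cD Z\ge\sigma^2\|PZ\|^2$. The variable $\chi=\|PZ\|$ has the law of $\chi_{p-2}$ and is independent of $Z'\theta$. By Lemma \ref{Le:2.2},
\[
F(\theta)\ge\E\,H(\sigma\chi,Z'\theta)
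=\E\,\frac{\sigma^2\chi^2}{\sqrt{\|\theta\|^2+\sigma^2\chi^2}}
\ge\frac{(p-2)\sigma^2}{\sqrt{d^2+p\sigma^2}}=c .
\]
The last inequality is Jensen's, for the convex function $v\mapsto(d^2+\sigma^2v)^{-1/2}$ and the probability weight $\chi^2/(p-2)$, under which $\chi^2$ has mean $p$. The assertion follows from \eqref{eq:Delta}. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{1}
James W., Stein C. (1961) Estimation with quadratic loss. Proc. Fourth Berkeley Symp. Math. Statist. Probab., Vol. 1, University of California Press, Berkeley, 361-380

\bibitem{2}
Pchelintsev E. (2011a) On improved estimation in a conditionally Gaussian regression. arXiv:1105.5036

\bibitem{3}
Pchelintsev E. (2011b) Improved estimation in a non-Gaussian parametric regression. arXiv:1109.6493

\bibitem{4}
Pchelintsev E.A., Pchelintsev V.A., Pergamenshchikov S.M. (2017) Improved robust model selection methods for a L\'evy nonparametric regression in continuous time. arXiv:1710.03111

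\bibitem{5}
Pchelintsev E.A., Pergamenshchikov S.M. (2018) Adaptive model selection method for a conditionally Gaussian semimartingale regression in continuous time. arXiv:1811.05319

\bibitem{6}
Plan Y., Vershynin R. (2013) Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. IEEE Trans. Inform. Theory 59(1):482-494

\bibitem{7}
Rietz R.E. (1974) A proof of the Grothendieck inequality. Israel J. Math. 19:271-276

\bibitem{8}
Stein C. (1981) Estimation of the mean of a multivariate normal distribution. Ann. Statist. 9(6):1135-1151

\end{thebibliography}
\end{document}
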